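# Simulating PolyReLU Networks: ReLU Networks with Skip Connections Need Θ(min{d, K} log(1/ε)) Parameters in the Worst Case as ε → 0

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to approximate a network with polynomial activations by a ReLU network spends about $\log(1/\epsilon)$ neurons on each activation. For PolyReLU networks of depth $L$ and width $K$, Zhuo et al. (2025) state a lower bound of $\Omega(KL\log(1/\epsilon))$, which would make this method optimal. We determine the true cost as $\epsilon\to0$ for ReLU networks with skip connections and unrestricted weights. Every PolyReLU network on $[-1,1]^d$ can be approximated uniformly with $C\min\{d,K\}\log(1/\epsilon)+C'$ parameters. Here $C$ is an absolute constant, while $C'$ is independent of $\epsilon$ but very large. The leading term is optimal in the worst case up to the value of $C$. It does not depend on the depth or on the order of the activation, and it stops growing with the width at $K=d$. The same upper bound holds for PolyNorm networks whose normalizers do not vanish. Both results rest on a ReLU network that approximates all monomials of degree at most $D$ in $d$ variables with $O(d)$ parameters per additional bit of accuracy, for every fixed $D$.

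## 1 Introduction

Zhuo et al. (2025) introduced two polynomial composition (PolyCom) activations for language models, PolyReLU and PolyNorm. Part of their theoretical case is that PolyReLU networks are expensive to imitate with ReLU. Their Theorem 2 approximates a normalized PolyReLU network of depth $L$ and width $K$ by a ReLU network of size $O(LK\log^2(L\alpha^L/\epsilon))$, where $\alpha$ is the Lipschitz constant of the activation. It also states a lower bound of $\Omega(KL\log(1/\epsilon))$.

For a fixed order and small $\epsilon$, the multiplier of Yarotsky (2017) improves the upper bound to $O(KL\log(1/\epsilon))$, so the question appears closed. However, the argument given for the lower bound treats one quadratic neuron and yields only $\Omega(\log(1/\epsilon))$. The factor $KL$ presumes that different neurons cannot share the cost of precision. This seems especially plausible across layers, where each multiplication has to wait for the previous one.

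In this paper, we show that the cost can be shared across both width and depth. Throughout, ReLU networks may have skip connections and arbitrary real weights, and the target architecture is fixed while $\epsilon\to0$. Our contributions are as follows.

- We approximate all monomials of degree at most $D$ on $[-1,1]^d$ simultaneously with $O(d\log(1/\epsilon))+O_{d,D}(1)$ parameters. The leading term is optimal up to an absolute constant for every polynomial whose Hessian determinant is not identically zero.
- We prove that the worst-case cost of a normalized PolyReLU network is $\Theta(\min\{d,K\}\log(1/\epsilon))$, with absolute constants, for all sufficiently small $\epsilon$. This holds whether one counts neurons or parameters, and it disproves the $\Omega(KL\log(1/\epsilon))$ bound.
- We obtain the same upper bound for each PolyNorm network with nonvanishing normalizers, together with a matching example when $K\ge2$.

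The additive constants in our construction are of tower type. The results identify the asymptotic cost, and they do not give a practical conversion procedure.

Section 2 fixes the network models. Section 3 states the results and explains the construction. Section 4 discusses earlier work, and Section 5 lists open questions. All proofs are in Appendix A.

## 2 PolyCom Networks and ReLU Networks

Logarithms are in base 2, $[A]=\{0,\dots,A-1\}$, and errors are measured in the maximum norm. The symbols $O(\cdot)$ and $\Theta(\cdot)$ hide absolute constants, unless subscripts list a dependence.

**PolyCom networks.** A network of depth $L$ and width $K$ on $[-1,1]^d$ computes
$$h_0=x,\qquad h_l=\rho_l(W_lh_{l-1}+b_l)\quad(1\le l\le L),\qquad g(x)=w^\top h_L+b,$$
where each of $h_1,\dots,h_L$ has at most $K$ coordinates. The activations of order $r\ge2$ are
$$\mathrm{PolyReLU}(u)=\sum_{i=0}^r a_i\,\mathrm{ReLU}(u)^i,\qquad \mathrm{PolyNorm}(u)=\sum_{i=0}^r a_i\frac{u^i}{\|u^i\|_2}.$$
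PolyReLU acts on each neuron, with coefficients that may vary between neurons. PolyNorm acts on a whole layer, with coordinatewise powers.

A PolyReLU network is *normalized* if every neuron and the output have weights and bias satisfying $\|w\|_1+|b|\le1$, and every activation maps $[-1,1]$ into itself. This is the setting of Theorem 2 of Zhuo et al. (2025).

**ReLU networks.** As in Yarotsky (2017), connections may skip layers. Each neuron applies ReLU to an affine function of the inputs and of earlier neurons, and each output is such an affine function. The *size* is the number of neurons. The *parameters* are the nonzero weights, together with one bias per neuron and per output. Our upper bounds count parameters and our lower bounds count neurons, so each applies to both measures.

**Programs.** We describe networks as *programs*. A program is a sequence of operations. Each operation produces a constant, the sum of two available values, a constant multiple of an available value, or its ReLU. Storing each value $u$ as the pair $\mathrm{ReLU}(u),\mathrm{ReLU}(-u)$ turns a program with $T$ operations and $M$ outputs into a network with $O(T+M)$ parameters.

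Absolute values and maxima of two numbers take $O(1)$ operations. So do comparisons and products with a bit:
$$\mathbf 1[u\ge v]=\mathrm{ReLU}(8(u-v)+1)-\mathrm{ReLU}(8(u-v))\qquad\text{if }u-v\notin(-\tfrac18,0),\tag{1}$$
$$bu=\mathrm{ReLU}(u+U(2b-1))-Ub\qquad\text{if }b\in\{0,1\},\ |u|\le U.\tag{2}$$
Suppose $u\in[0,2^n)$ is an integer or has distance at least $1/8$ from the integers. Repeated comparison and subtraction then gives the bits of $\lfloor u\rfloor$ in $O(n)$ operations.

Real inputs always range over a bounded set fixed in advance. The bound affects the constants $U$ in (2), but not the number of operations.

## 3 Theoretical Analysis

### 3.1 Sharing Table Lookups Among Many Real Numbers

Multiplying $B$ real numbers by one $n$-bit number through (2) takes about $Bn$ operations. Our first lemma removes the factor $B$ for sufficiently long numbers. It also sorts the result by digit value, so that arbitrary functions of the digits can be applied afterwards.

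**Lemma 1.** *Let $1\le B\le\ell$ be integers, $A=2^\ell$, and $k=k(\ell,B)=A(A^3-1)^B$. Fix $\theta_1,\dots,\theta_B>0$. There is a program with $O(k\ell)$ operations that, given $a_0,\dots,a_{k-1}\in[A]$ and a bounded $y\in\mathbb R^B$, computes exactly all the numbers*
$$H_{\beta,c}=y_\beta\sum_{i:\,a_i=c}\theta_\beta^{\,i},\qquad 1\le\beta\le B,\quad c\in[A].$$

The digits contain $k\ell$ bits, so the cost per bit is an absolute constant. The proof places batches of digits on a $B$-dimensional grid and sends a single mixture of the $y_\beta$ through each batch. Along a line in direction $\beta$, the unwanted part of the mixture is constant. It can therefore be subtracted once for the whole line.

### 3.2 Approximating All Monomials

Let $V(x)=(x^\alpha)_{|\alpha|\le D}$ be the vector of monomials of total degree at most $D$. Translating one coordinate of $x$ multiplies $V(x)$ by the exponential of a nilpotent matrix. The next lemma applies such an exponential.

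**Lemma 2.** *Let $Z$ be a real square matrix with $Z^{D+1}=0$, where $D\ge1$, and let $J=\lceil\log(D+1)\rceil$. Given the $n$ bits of $\xi=(0.b_1\cdots b_n)_2$ and a bounded vector $y$, a program can compute $e^{\xi Z}y$*

*(a) exactly, with $O(Jn)+O_{Z,D}(1)$ operations;*

*(b) with error $O_{Z,D}(2^{-n})\|y\|_\infty$, with $O(n)+O_{Z,D}(1)$ operations.*

Part (b) is where the dependence on the degree disappears. We factor the exponential into $J$ rounds, each made of sums of table entries to which Lemma 1 applies. Round $s$ involves only powers $Z^j$ with $j\ge2^s$. A bit at position $i$ therefore affects that round by $O_{Z,D}(2^{-i2^s})$, and only the first $n/2^s$ bits need to be read. The costs of the rounds form a geometric series.

**Theorem 1.** *For all $d,D\ge1$ and $\epsilon\in(0,1)$, there is a ReLU network $f$ with*
$$O\big(d\log(1/\epsilon)\big)+O_{d,D}(1)$$
*parameters such that $\|f(x)-V(x)\|_\infty\le\epsilon$ for all $x\in[-1,1]^d$.*

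Together with a standard count of linear regions, this determines the cost of a generic polynomial of degree at least two.

**Corollary 1.** *Let $p$ be a real polynomial in $d$ variables with $\det\nabla^2p\not\equiv0$. There is $\epsilon_0(p)>0$ such that, for $\epsilon<\epsilon_0(p)$, the least size and the least number of parameters of a ReLU network approximating $p$ within $\epsilon$ on $[-1,1]^d$ are both $\Theta(d\log(1/\epsilon))$.*

Thus the arithmetic complexity of $p$ affects the leading term by at most an absolute factor. For example, for $N\ge2$ the Hessian of the $N\times N$ permanent at the all-ones matrix $E$ is $(N-2)!\,(E-I)\otimes(E-I)$, which is invertible. As $\epsilon\to0$, the permanent therefore costs as much as a sum of $N^2$ squares, up to an absolute factor.

### 3.3 Approximating PolyReLU Networks

A PolyReLU network is only piecewise polynomial. The following lemma shows that choosing the piece has a cost independent of $\epsilon$.

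**Lemma 3.** *Let $g$ be a PolyReLU network of depth $L$, width $K$ and order $r$, whose weights, biases and coefficients are bounded in absolute value by $\Gamma\ge1$. Take $D=r^L$. Then $g=\Phi\circ V$ on $[-1,1]^d$, where $\Phi$ is a ReLU network whose number of parameters and Lipschitz constant are $O_{d,K,L,r,\Gamma}(1)$.*

Combining Lemma 3 with Theorem 1 gives our main result.

**Theorem 2.** *Let $g$ be as in Lemma 3 and let $m=\min\{d,K\}$. For every $\epsilon\in(0,1)$, some ReLU network with*
$$O\big(m\log(1/\epsilon)\big)+O_{d,K,L,r,\Gamma}(1)$$
*parameters approximates $g$ within $\epsilon$ on $[-1,1]^d$. Conversely, for all $d,K,L\ge1$ and $r\ge2$, there is a normalized PolyReLU network for which every such approximation has size at least*
$$\frac m2\log\frac1{8m\epsilon}.$$

For normalized networks, $\Gamma$ can be chosen to depend only on $r$, because a polynomial of degree at most $r$ that is bounded by 1 on $[0,1]$ has coefficients $O_r(1)$. The worst-case cost over this class is therefore $\Theta(m\log(1/\epsilon))$ for $\epsilon<\epsilon_0(d,K,L,r)$. This remains true if the hard network is allowed to depend on $\epsilon$.

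In particular, a lower bound $cKL\log(1/\epsilon)$ cannot hold with $c>0$ independent of $K$ and $L$. It fails for large $L$ at every $d$ and $K$, and for large $K$ at every $d$ and $L$. The qualitative conclusion of Zhuo et al. (2025), that the ReLU size must grow like $\log(1/\epsilon)$, remains valid.

### 3.4 Approximating PolyNorm Networks

A PolyNorm network contains up to $rL$ nested square roots. We compute them at a small fraction of the target precision and then remove the error with one polynomial of high degree. By Theorem 1 and Lemma 2(a), this high degree costs little.

**Theorem 3.** *Let $g$ be a PolyNorm network of width $K$, of any depth and order, in which no pre-activation vector $W_lh_{l-1}+b_l$ vanishes at any point of $[-1,1]^d$. Let $m=\min\{d,K\}$. For every $\epsilon\in(0,1)$, some ReLU network with*
$$O\big(m\log(1/\epsilon)\big)+O_g(1)$$
*parameters approximates $g$ within $\epsilon$ on $[-1,1]^d$. If $K\ge2$, then at every depth and order some such $g$ requires size at least $\frac m4\log(1/\epsilon)-O_g(1)$.*

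## 4 Related Work

**ReLU approximation of polynomials** with logarithmic or polylogarithmic dependence on $1/\epsilon$ goes back to Yarotsky (2017), Liang & Srikant (2017), Safran & Shamir (2017) and Telgarsky (2017). Later treatments include Elbrächter et al. (2021) and DeVore et al. (2021). Kratsios et al. (2026) develop gate-by-gate compilation for general real circuits. In all the bounds for general polynomials that we know from this literature, the coefficient of the logarithm grows with the number of multiplications or monomials. In the different model of a recurrent network of fixed width, Huang et al. (2026) prove that growth with the degree is necessary. Theorem 1 shows that it is unnecessary for feedforward networks with skip connections.

**Lower bounds by counting linear regions** appear in Liang & Srikant (2017), Safran & Shamir (2017) and Yarotsky (2017). Our lower bounds are the volume form of this standard argument. The new part of each result is the matching construction.

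**Sharing work between computations** is a classical topic. Mass production for Boolean circuits is due to Uhlig (1974). Sorting is a familiar way to batch table lookups; see Holmgren & Rothblum (2024). The cancellation in Lemma 1 is related to the inner product identity of Winograd (1968), to fast rectangular matrix multiplication (Brockett & Dobkin, 1976), and to interference alignment (Cadambe & Jafar, 2008). Brent (1976) evaluates the exponential by splitting its argument into blocks of bits and using fewer Taylor terms on later blocks. Lemma 2 uses this principle with a different factorization.

**Two auxiliary steps** also have precedents. Shifted grids are used to repair bit extraction by Lu et al. (2021). Lemma 3 is a version, with control of the degree, of the fact that sup-inf combinations of polynomials form a ring (Henriksen & Isbell, 1962).

## 5 Conclusions

For ReLU networks with skip connections, each additional bit of accuracy in simulating a PolyReLU network asymptotically costs $\Theta(\min\{d,K\})$ parameters in the worst case. The same holds for PolyNorm networks with $K\ge2$ and nonvanishing normalizers. Depth and order enter our bounds only through a term independent of $\epsilon$.

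Two questions remain open. First, our block lengths grow as a tower of exponentials of height about $\log D$, and we do not know how small the additive term can be. Second, we do not know whether the dependence on $L$ can be removed without skip connections. For fixed $d$, the factor $K$ is absent there too. Indeed, Lemma 3 and the fixed-width multiplier of Elbrächter et al. (2021, Proposition III.4) give a strictly layered network of size $O_{d,L,r}(\log(1/\epsilon))+O_g(1)$.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

We use the following published result.

**Lemma A.1** (Ajtai et al., 1983). *For each $N\ge2$, there is a fixed sequence of $O(N\log N)$ compare-and-exchange steps that sorts any $N$ keys.*

For $\mathbf a=(a_0,\dots,a_{A-1})\in[A]^A$, let $P(\mathbf a)$ be the $A\times A$ matrix with entries $P(\mathbf a)_{c,i}=\mathbf 1[a_i=c]$.

**Lemma A.2.** *Let $A=2^\ell$ with $\ell\ge1$. Given $\mathbf a\in[A]^A$ and a bounded $u\in\mathbb R^A$, a program computes $P(\mathbf a)u$ exactly with $O(A\ell)$ operations.*

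*Proof.* Form $2A$ records of the type (key, value, tag). These are the items $(2a_i,u_i,A)$ for $i\in[A]$ and the markers $(2c+1,0,c)$ for $c\in[A]$. Keys and tags are integers. By (1) and (2), comparing two records by either field and conditionally exchanging them takes $O(1)$ operations.

Sort the records by key using Lemma A.1, and replace the values by their running sums. Marker $c$ now has value $\sum_{i:a_i\le c}u_i$. Next sort by tag. The first $A$ records are then the markers in increasing order. The first value and the successive differences of these values are the coordinates of $P(\mathbf a)u$. ∎

*Proof of Lemma 1.* Put $R=A^3-1$, so that $k=AR^B$. Note that $R\ge3\ell A\ge B$.

**Part 1: an identity.** Write each index $i\in[k]$ uniquely as
$$i=i_0+A\sum_{\gamma=1}^B\nu_\gamma R^{\gamma-1},\qquad i_0\in[A],\quad\nu\in[R]^B.$$
The $A$ digits with the same $\nu$ form a batch $\mathbf a_\nu$. Set $P_\nu=P(\mathbf a_\nu)$, and define
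$$v_\beta=y_\beta\,(\theta_\beta^{\,i_0})_{i_0\in[A]}\in\mathbb R^A,\qquad w_{\beta,\gamma}(t)=\theta_\beta^{\,AtR^{\gamma-1}}.$$
The required vector $H_\beta=(H_{\beta,c})_{c\in[A]}$ is
$$H_\beta=\sum_{\nu\in[R]^B}\Big(\prod_{\gamma=1}^Bw_{\beta,\gamma}(\nu_\gamma)\Big)P_\nu v_\beta .$$

For each batch, define the mixture
$$z_\nu=\sum_{\gamma=1}^Bw_{\gamma,\gamma}(\nu_\gamma)\,v_\gamma .$$
A *line in direction $\beta$* is a set $\Lambda$ of $R$ grid points obtained by fixing all coordinates other than $\nu_\beta$. For such a line, put
$$P_\Lambda=\sum_{\nu\in\Lambda}P_\nu,\qquad z_\Lambda=\sum_{\gamma\ne\beta}w_{\gamma,\gamma}(\nu_\gamma)\,v_\gamma,\qquad w_\Lambda=\prod_{\gamma\ne\beta}w_{\beta,\gamma}(\nu_\gamma).$$
The last two expressions do not depend on the choice of $\nu\in\Lambda$. On $\Lambda$ we have $z_\nu-z_\Lambda=w_{\beta,\beta}(\nu_\beta)v_\beta$. Since the lines in direction $\beta$ partition the grid,
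$$H_\beta=\sum_{\Lambda\text{ in direction }\beta}w_\Lambda\Big(\sum_{\nu\in\Lambda}P_\nu z_\nu-P_\Lambda z_\Lambda\Big).\tag{3}$$

**Part 2: evaluating (3).** The numbers $w_{\beta,\gamma}(t)$ and $w_\Lambda$ are constants of the program. Forming all the $v_\beta$ takes $O(AB)$ operations. Let $e=(A^{3i_0})_{i_0\in[A]}$, which is a constant vector.

For each batch, compute $z_\nu$, $P_\nu z_\nu$ and $P_\nu e$. By Lemma A.2, this takes $O(AB+A\ell)$ operations.

For each line, compute $z_\Lambda$, $\sum_{\nu\in\Lambda}P_\nu z_\nu$ and $P_\Lambda e=\sum_{\nu\in\Lambda}P_\nu e$. This takes $O(AB+AR)$ operations. The entries of $P_\Lambda$ are integers between $0$ and $R=A^3-1$. Hence the base-$A^3$ digits of the integer $(P_\Lambda e)_c$ are the entries of row $c$ of $P_\Lambda$. Extracting the bits of $P_\Lambda e$ thus gives the bits of every entry of $P_\Lambda$ in $O(A^2\ell)$ operations. By (2), another $O(A^2\ell)$ operations give $P_\Lambda z_\Lambda$. Since $R\ge3\ell A\ge B$, a line costs $O(AR)$ in total, including its contribution to (3).

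There are $R^B$ batches and $BR^{B-1}$ lines. The total cost is $O(AR^B(B+\ell))$, which is $O(k\ell)$ because $B\le\ell$. ∎

### A.2 Proof of Lemma 2

Let $Z$ have size $M\times M$. With $k(\cdot,\cdot)$ as in Lemma 1, set
$$B=DM,\qquad \ell_0=B,\qquad k_s=k(\ell_s,B),\qquad \ell_{s+1}=k_s\ell_s,\qquad \vartheta_s=2^{-\ell_s}.$$
Append zero bits to $\xi$ so that $2^J\ell_J$ divides $n$. This increases $n$ by $O_{Z,D}(1)$. For $0\le s\le J$, write $\xi$ in base $2^{\ell_s}$:
$$\xi=\sum_{i\in[n/\ell_s]}a_{s,i}\,\vartheta_s^{\,i+1},\qquad a_{s,i}\in[2^{\ell_s}].$$

**Part 1: factorization.** We define formal power series in $z$ recursively. For $a\in[2^{\ell_0}]$, let $E_0(a;z)=\exp(a\vartheta_0z)$. Suppose $a\in[2^{\ell_{s+1}}]$ has base-$2^{\ell_s}$ digits $a_0,\dots,a_{k_s-1}$, most significant first. Define
$$G_s(a;z)=1+\sum_{i\in[k_s]}\big(E_s(a_i;\vartheta_s^{\,i}z)-1\big),\qquad E_{s+1}(a;z)=\frac{\prod_{i\in[k_s]}E_s(a_i;\vartheta_s^{\,i}z)}{G_s(a;z)}.\tag{4}$$
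We claim that
$$E_s\equiv G_s\equiv1\pmod{z^{2^s}}.\tag{5}$$
This is clear for $E_0$. If it holds for $E_s$, then it holds for $G_s$, which is therefore invertible. Moreover, the product in (4) differs from $G_s$ by terms containing at least two of the factors $E_s(a_i;\vartheta_s^iz)-1$. These terms are divisible by $z^{2^{s+1}}$, which proves the claim for $E_{s+1}$.

Let $\Pi_s=\prod_{i\in[n/\ell_s]}E_s(a_{s,i};\vartheta_s^iz)$. Then $\Pi_0=e^{\xi z}$. Grouping the factors into blocks of $k_s$ and using $\vartheta_{s+1}=\vartheta_s^{k_s}$ gives
$$\Pi_s=\Pi_{s+1}\prod_{i\in[n/\ell_{s+1}]}G_s(a_{s+1,i};\vartheta_{s+1}^{\,i}z).$$
By (5), $\Pi_J\equiv1\pmod{z^{2^J}}$. Since $Z^{2^J}=0$, substituting $z=Z$ yields the exact identity
$$e^{\xi Z}=\prod_{s=0}^{J-1}\ \prod_{i\in[n/\ell_{s+1}]}G_s\big(a_{s+1,i};\vartheta_{s+1}^{\,i}Z\big).\tag{6}$$

**Part 2: the cost of one factor.** Fix $s$, put $A=2^{\ell_s}$, and write $E_s(c;z)=1+\sum_{j\ge1}e_j(c)z^j$. For any constant $t$,
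$$G_s(a;tZ)\,y=y+\sum_{j=1}^Dt^jZ^j\sum_{c\in[A]}e_j(c)\Big[\sum_{i:\,a_i=c}\vartheta_s^{\,ji}\,y\Big].\tag{7}$$
The digits $a_i$ are formed from the input bits in $O(\ell_{s+1})$ operations. Apply Lemma 1 with $\ell=\ell_s\ge B$, indexing $\beta$ by pairs $(j,\mu)$ with $1\le j\le D$ and $1\le\mu\le M$. Take $\theta_{(j,\mu)}=\vartheta_s^j$ and $y_{(j,\mu)}=y_\mu$. This computes all the bracketed vectors in (7) with $O(k_s\ell_s)=O(\ell_{s+1})$ operations.

The rest of (7) is a fixed linear map that takes $O(AB+DM^2)$ operations. We have $AB\le A\ell_s$, and $DM^2\le\ell_s^2\le A\ell_s$, and $A\ell_s\le\ell_{s+1}$. So a factor of round $s$ costs $O(\ell_{s+1})$, with an absolute constant.

Round $s$ has $n/\ell_{s+1}$ factors. Applying all the factors of (6) therefore costs $O(Jn)$, which proves (a).

**Part 3: truncation.** Use the operator norm induced by the maximum norm. There are finitely many pairs $(s,a)$ with $s<J$, and they do not depend on $n$. By (5), there is $\kappa=\kappa(Z,D)$ such that
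$$\|G_s(a;tZ)-I\|\le\kappa t^{2^s}\qquad(0\le t\le1).$$
The factor $(s,i)$ of (6) is thus within $\kappa2^{-i\ell_{s+1}2^s}$ of the identity. These distances sum to at most $2J\kappa$, so every subproduct of (6) has norm at most $e^{2J\kappa}$.

Delete the factors with $i\ell_{s+1}\ge n/2^s$. Their distances to the identity sum to at most $2J\kappa2^{-n}$. The factors commute, so deleting them one at a time changes the product by at most $2J\kappa e^{2J\kappa}2^{-n}$ in total.

Exactly $n/(2^s\ell_{s+1})$ factors remain in round $s$. The cost is $\sum_{s<J}O(n/2^s)=O(n)$, which proves (b). ∎

### A.3 Proof of Theorem 1

A continuous network cannot compute the bits of every real input. The following lemma avoids this difficulty by using two shifted grids.

**Lemma A.3.** *Let $\Omega$ be a compact input set and $h:\Omega\to\mathbb R^M$. Suppose a program has computed values $t_1,\dots,t_q\in[0,1]$ from $\omega\in\Omega$. Suppose $T$ further operations output $h(\omega)$ within $\eta$ whenever they are also given the bits of any $n$-bit numbers $\xi_j\in[0,1)$ with $|\xi_j-t_j|\le2^{1-n}$. Then, without these extra inputs,*
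$$2^qT+O\big(qn+2^q(q+M)\big)$$
*further operations suffice to output $h$ within $\eta$ on all of $\Omega$.*

*Proof.* Put $t_{j,0}=t_j$ and $t_{j,1}=|t_j-2^{-n-1}|$. Both lie in $[0,1]$ and are within $2^{-n-1}$ of $t_j$. Let $\delta_{j,c}=\operatorname{dist}(2^nt_{j,c},\mathbb Z)$, so that $\delta_{j,0}+\delta_{j,1}=1/2$. The tent map $\tau(u)=1-|2u-1|$ satisfies $\delta_{j,0}=\frac12\tau^{\circ(n+1)}(t_j)$. Hence all the $\delta_{j,c}$ can be computed with $O(qn)$ operations.

Run bit extraction on each $2^nt_{j,c}$. If $\delta_{j,c}\ge1/8$, it returns the bits of an admissible $\xi_j$. For each $\mathbf c\in\{0,1\}^q$, run the given $T$ operations on the extracted values selected by $\mathbf c$, and call the result $F_{\mathbf c}$. It is within $\eta$ of $h$ whenever $\delta_{j,c_j}\ge1/8$ for all $j$.

The $F_{\mathbf c}$ are continuous on $\Omega$, so their coordinates are bounded in absolute value by some $U>0$. Output, in each coordinate,
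$$\max_{\mathbf c}\Big(F_{\mathbf c}-16U\sum_{j=1}^q\mathrm{ReLU}\big(\tfrac14-\delta_{j,c_j}\big)\Big).$$
Some $\mathbf c$ has $\delta_{j,c_j}\ge1/4$ for all $j$. Its term is accurate and has no penalty, so the maximum is at least $h-\eta$ and at least $-U$. A term with some $\delta_{j,c_j}<1/8$ is below $-U$ and cannot attain the maximum. Every other term is at most $h+\eta$. ∎

*Proof of Theorem 1.* Let $M$ be the number of monomials and let $\mathbf e_i$ be the $i$-th unit vector. Define the $M\times M$ matrix $Z_i$ by $(Z_i)_{\alpha,\alpha-\mathbf e_i}=\alpha_i$ for $\alpha_i\ge1$, with all other entries zero. Then $\partial_iV=Z_iV$ and $Z_i^{D+1}=0$, so
$$V(x+t\mathbf e_i)=e^{tZ_i}V(x).\tag{8}$$
With $t_i=(x_i+1)/2\in[0,1]$, it follows that
$$V(x)=e^{2t_dZ_d}\cdots e^{2t_1Z_1}\,V(-1,\dots,-1).$$
Each intermediate vector is a value of $V$ on the cube, so it lies in $[-1,1]^M$.

The map $(t,y)\mapsto e^{2tZ_i}y$ is Lipschitz on $[0,1]\times[-2,2]^M$. Apply Lemma 2(b) to $2Z_i$, and then Lemma A.3 with $q=1$. This approximates the map on that whole set within $O_{d,D}(2^{-n})$, using $O(n)+O_{d,D}(1)$ operations.

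Compose these $d$ programs. Let $\eta_i$ be the error after stage $i$, with $\eta_0=0$. As long as $\eta_{i-1}\le1$, we have $\eta_i\le\kappa(\eta_{i-1}+2^{-n})$ for some $\kappa=\kappa(d,D)$. A choice $n=\log(1/\epsilon)+O_{d,D}(1)$ therefore keeps every $\eta_i$ at most $\epsilon$. The total cost is $O(d\log(1/\epsilon))+O_{d,D}(1)$. ∎

### A.4 Proof of Corollary 1

**Lemma A.4.** *Let $Q\subset\mathbb R^m$ be a cube of side $s$. Suppose that, for some $\mu>0$,*
$$\Big|h(x)+h(x')-2h\Big(\frac{x+x'}2\Big)\Big|\ge\mu\|x-x'\|_2^2\qquad\text{for all }x,x'\in Q.$$
*Then a ReLU network that approximates $h$ within $\epsilon$ on $Q$ has size at least $\frac m2\log\frac{\mu s^2}{4\epsilon}$.*

*Proof.* Let the network have $N$ neurons. Partition $Q$ according to which pre-activations are positive. This gives at most $2^N$ sets. By induction over the neurons, each set is convex and the network is affine on it.

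For $x,x'$ in one of these sets, the displayed second difference vanishes for the network. Hence $\mu\|x-x'\|_2^2\le4\epsilon$, and the set has volume at most $(4\epsilon/\mu)^{m/2}$. It follows that $s^m\le2^N(4\epsilon/\mu)^{m/2}$. ∎

*Proof of Corollary 1.* The polynomial $p$ is a fixed linear function of $V$, so Theorem 1 gives $O(d\log(1/\epsilon))+O_p(1)$ parameters.

For the lower bound, choose an interior point of the cube at which $\nabla^2p$ is invertible. There the Hessian is positive or negative definite on a subspace of dimension at least $d/2$. By continuity, Lemma A.4 applies on a small cube through that point parallel to this subspace. Restricting a network to this cube adds no neurons. The size is therefore at least $\frac d4\log(1/\epsilon)-O_p(1)$. For small $\epsilon$, both additive terms are absorbed. ∎

### A.5 Proof of Lemma 3

Let $u_v(x)$ be the pre-activation of neuron $v$ of $g$. A *pattern* $\sigma$ assigns a bit $\sigma_v$ to each neuron. Replace $\mathrm{ReLU}(u)$ by $\sigma_vu$ inside the activation of neuron $v$, keeping the constant term. The resulting pre-activations $u_v^\sigma$ and output $g^\sigma$ are polynomials of degree at most $r^L$. Define
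$$\Delta^\sigma=\sum_v\mathrm{ReLU}\big((1-2\sigma_v)u_v^\sigma\big)=\sum_v\big|\sigma_vu_v^\sigma-\mathrm{ReLU}(u_v^\sigma)\big|.$$
Since ReLU is 1-Lipschitz,
$$\big|\sigma_vu_v^\sigma-\mathrm{ReLU}(u_v)\big|\le\Delta^\sigma+|u_v^\sigma-u_v|.$$
On the cube, all these pre-activations are $O_{d,K,L,r,\Gamma}(1)$. The activation polynomials have Lipschitz constant $O_{d,K,L,r,\Gamma}(1)$ on that range. In the first layer, $u_v^\sigma=u_v$. Induction over the layers now gives $|g^\sigma-g|\le\lambda\Delta^\sigma$ on the cube for all $\sigma$, with $\lambda=O_{d,K,L,r,\Gamma}(1)$.

At any given $x$, the pattern $\sigma_v=\mathbf 1[u_v(x)\ge0]$ has $g^\sigma(x)=g(x)$ and $\Delta^\sigma(x)=0$. Therefore
$$g=\max_\sigma\,\big(g^\sigma-\lambda\Delta^\sigma\big)\qquad\text{on }[-1,1]^d.$$
There are at most $2^{KL}$ patterns. Each $g^\sigma$ and each $u_v^\sigma$ is a linear function of $V$ with coefficients $O_{d,K,L,r,\Gamma}(1)$. The right-hand side thus defines the required network $\Phi$. ∎

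### A.6 Proof of Theorem 2

Write $g=\Phi\circ V$ as in Lemma 3. Approximate $V$ within $\epsilon/(1+\operatorname{Lip}\Phi)$ by Theorem 1, and then apply $\Phi$. This uses $O(d\log(1/\epsilon))+O_{d,K,L,r,\Gamma}(1)$ parameters.

If $K<d$, first compute
$$x'=\frac{W_1x+b_1}{\Gamma(d+1)}\tag{9}$$
with $O(dK)$ operations. This vector has at most $K$ coordinates, all in $[-1,1]$. As a function of $x'$, the target is a PolyReLU network of the same depth, width and order, with parameter bound $\Gamma(d+1)$. Applying the preceding paragraph to it proves the upper bound.

For the lower bound, take
$$g(x)=\frac1m\sum_{i=1}^m\mathrm{ReLU}(x_i)^2.$$
The first layer computes the $m$ squares, the later layers copy them with the activation ReLU, and the output averages them. This network is normalized. Set the remaining inputs to zero and apply Lemma A.4 on $[0,1]^m$ with $\mu=1/(2m)$. ∎

### A.7 Proof of Theorem 3

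If $K<d$, change variables as in (9), with $\Gamma\ge1$ bounding the entries of $W_1$ and $b_1$. We may thus assume that $x$ ranges over a compact set $\Omega\subset[-1,1]^m$ on which no pre-activation vector vanishes.

**Part 1: a polynomial correction.** List the reciprocals of the normalizers $\|u^i\|_2$, for $1\le i\le r$, in layer order as $w_1(x),\dots,w_q(x)$. Here $q=rL$. There are polynomials $p_1,\dots,p_q$ and $p$ such that, on $\Omega$,
$$w_j=p_j(x,w_1,\dots,w_{j-1})^{-1/2},\qquad g=p(x,w).$$
By compactness, each $w_j$ is bounded above and bounded away from zero.

Define a polynomial map $(x,u)\mapsto u'$ by successive Newton steps:
$$u'_j=\tfrac12u_j\big(3-p_j(x,u'_1,\dots,u'_{j-1})\,u_j^2\big),\qquad j=1,\dots,q.$$
We have the identity
$$\tfrac12u_j\big(3-u_j^2/w_j^2\big)-w_j=-\frac{(u_j-w_j)^2(u_j+2w_j)}{2w_j^2}.$$
By induction on $j$, it shows that $\|u'-w(x)\|_\infty$ is at most a constant times $\|u-w(x)\|_\infty^2$, uniformly for $x\in\Omega$ and $u$ in any bounded set.

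Iterate this map $t$ times to obtain $u^{(t)}$, and put $\Psi_t(x,u)=(u^{(t)},p(x,u^{(t)}))$. This is a polynomial map of degree at most $D_t$, where $\log(D_t+1)=O_g(t)$. For $\|u-w(x)\|_\infty\le1$, it satisfies
$$\big\|\Psi_t(x,u)-(w(x),g(x))\big\|_\infty=O_{g,t}\big(\|u-w(x)\|_\infty^{2^t}\big).\tag{10}$$

**Part 2: a recursion on the precision.** Let $S(n)$ be the least number of operations needed to approximate $(w,g)$ within $2^{-n}$ on $\Omega$. It is nondecreasing. It is also finite, because ReLU networks are dense in $C(\Omega)$.

Fix $t\ge2$, and let $c$ be a sufficiently large integer depending on $g$ and $t$. Put $n'=\lceil n/2^t\rceil+c$ and $U=1+\max_{j,x}w_j(x)$. Let $V(x,u)$ be the vector of monomials of degree at most $D_t$ in $(x,u)$. We proceed in three steps.

1. Compute $\tilde w$ within $2^{-n'}$ of $w$, using $S(n')$ operations. For large $c$, each $\tilde w_j/U$ lies in $[0,1]$.
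2. Compute $V(x,0)$ within $2^{-n-c}$. Its nonzero entries are monomials in $x$, so the program of Theorem 1 does this with $O(mn)+O_{g,t}(1)$ operations.
3. Suppose we are given the bits of $n'$-bit numbers $\xi_j$ with $|\xi_j-\tilde w_j/U|\le2^{1-n'}$. Translate each $u_j$ from $0$ to $U\xi_j$, using (8) and Lemma 2(a). Then read off $\Psi_t(x,U\xi)$ by a fixed linear map. This takes $O(qn'\log(D_t+1))+O_{g,t}(1)$ operations.

The translations in step 3 are exact, so the error from step 2 becomes at most $2^{-n-c}$ times a constant depending only on $g$ and $t$. Also, $\|U\xi-w\|_\infty\le(1+2U)2^{-n'}$. By (10), the total error is at most $2^{-n}$ when $c$ is large enough.

Lemma A.3 removes the need for the supplied bits, repeating only step 3, at most $2^q$ times. Hence, for an absolute constant $C$,
$$S(n)\le S(n')+Cmn+Cq2^q\,\frac{\log(D_t+1)}{2^t}\,n+O_{g,t}(1).$$
Since $\log(D_t+1)=O_g(t)$, we can fix $t=t(g)\ge2$ so that the third term is at most $n$. For all sufficiently large $n$, the last term is also at most $n$, and $n'\le\lfloor n/2\rfloor$. For these $n$,
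$$S(n)\le S(\lfloor n/2\rfloor)+(Cm+2)n.$$
It follows that $S(n)\le2(Cm+2)n+O_g(1)$. Taking $n=\lceil\log(1/\epsilon)\rceil$ proves the upper bound.

**Part 3: the lower bound.** Let $K\ge2$ and $m'=\min\{d,K-1\}$, so that $m'\ge m/2$. Take the first pre-activation vector to be $(x_1,\dots,x_{m'},1)$. Use the activation $u/\|u\|_2$ in every layer, with identity weights and zero biases after the first layer. Output the last coordinate.

No pre-activation vector vanishes, and the network computes $(1+x_1^2+\dots+x_{m'}^2)^{-1/2}$. Its Hessian in these $m'$ variables is $-I$ at the origin. Lemma A.4 on a small cube around the origin gives size at least $\frac{m'}2\log(1/\epsilon)-O_g(1)$, which is at least $\frac m4\log(1/\epsilon)-O_g(1)$. ∎
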